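# CRITICAL MIXING RATES AND EXCEPTIONAL POINTS FOR KERNEL ESTIMATORS OF CONDITIONAL EXPECTED SHORTFALL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of conditional expected shortfall given $n$ lagged returns, for a stationary process with strong mixing coefficients of order $k^{-a}$. We assume $\theta>2$ moments for the losses, continuous conditional laws with unique quantiles, and a bound with exponent $\delta$ on joint visits to small cubes. The kernel is nonnegative with light tails, and the bandwidth satisfies $Th^n\to\infty$ and $Th^{n+s}=O(1)$. We find two explicit critical exponents $a_0<a_1$. If $a>a_1$, the estimator, centred at its smoothed target, is asymptotically normal at every conditioning point of the region considered. If $a_0<a\le a_1$, this holds outside a set of Hausdorff dimension at most $n-\delta(a-a_0)$. Examples attain this dimension for $a_0\le a<a_1$, and fail on a whole open cube for $a<a_0$. The exponent $a_0$ can be smaller than the one needed for a sample mean, and both exponents can be smaller than one.

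*Key words:* Nonparametric, Kernel, Conditional Expected Shortfall, Strong Mixing, Heavy Tails, Hausdorff Dimension.

*JEL Classification:* C14, C22, G32.

## 1 Introduction

Banks and insurers rely on Value at Risk (VaR) and expected shortfall (ES) to set capital. For short term decisions these measures are computed conditionally on recent returns, and a limit distribution is needed to judge their accuracy. Scaillet (2005, Proposition 2), building on Robinson (1983), proved that a kernel estimator of conditional ES is asymptotically normal for strongly mixing data. When returns have $\theta$ moments, his condition forces the mixing coefficients to decay at least like $k^{-2\theta/(\theta-2)}$. This exponent diverges as $\theta$ approaches 2, so the condition is most demanding for heavy tailed data.

Our aim is to determine how much mixing is needed, and at how many conditioning points normality can be lost when there is less. Four quantities matter: the number $n$ of lags, the moment order $\theta$, an exponent $\delta\in(0,n]$ that limits repeated visits to small cubes, and the exponent $s$ in the bandwidth restriction $Th^{n+s}=O(1)$. Scaillet's bandwidths correspond to $s=4$. Put

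$$
a_0=\min\Big\{\frac{\theta}{\theta-2},\ \frac{s\theta}{2\delta(\theta-1)}\Big\},\qquad
a_1=\min\Big\{\frac{\theta}{\theta-2}+\frac n\delta,\ \frac{n+s}{\delta}-1\Big\}. \tag{1}
$$

Suppose that the mixing coefficients are $O(k^{-a})$, that the assumptions of Section 3 hold on an open set $U$, and that the conditional quantiles are unique. The worst case is then as follows.

- For $a>a_1$, normality holds at every point of $U$.
- For $a_0<a<a_1$, it holds almost everywhere. The largest possible Hausdorff dimension of the set where it fails is exactly $n-\delta(a-a_0)$.
- For $a<a_0$, it can fail at every point of $U$.

The centring is the ES of the kernel smoothed conditional law. Under the usual smoothness and undersmoothing conditions it can be replaced by the true ES, and the result then covers Scaillet's own estimator.

Later work on conditional ES has mainly improved the bias or treated other tails. Cai and Wang (2008) and Kato (2012) use weighted Nadaraya-Watson weights for mixing data, Olma (2021) uses local linear fits for independent data, and Linton and Xiao (2013) consider infinite variance. The standard hypothesis for kernel smoothing under mixing is that of Masry and Fan (1997), namely $\sum k^c\alpha_k^{1-2/\theta}<\infty$ for some $c>1-2/\theta$, with local conditions that give $\delta=n$. On the polynomial scale it means $a>\theta/(\theta-2)+1$. For density estimation, El Machkouri (2011), extending Bosq, Merlevède and Peligrad (1999), needs $\sum k\alpha_k<\infty$. These results concern prescribed points and lie in the first regime, or on its boundary. With $\delta=n$ and $s=4$ we need only $a>4/n$ at every point, however close $\theta$ is to 2.

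The second regime can reach below $\theta/(\theta-2)$, the optimal exponent for the central limit theorem for sample means (Doukhan, Massart and Rio (1994)). The closest result we know that averages over conditioning points is the bound of Rio (2017, Theorem 1.3) on the integrated variance of a density estimator under $\sum\alpha_k<\infty$. That small bandwidths can offset long memory is known for linear processes (Wu and Mielniczuk (2002)).

Several of our tools come from elsewhere. We compare characteristic functions with those of independent sums, as Newman (1980) does for associated variables, and we use dyadic splitting, familiar from Ibragimov (1975). Random signs are used as in Rio (2017), and the resulting bound is a form of the Hilbert space covariance inequality of Dehling and Philipp (1982). The treatment of ES rests on the formula of Rockafellar and Uryasev (2002); see Zwingmann and Holzmann (2016) for marginal ES under weak conditions on the quantile. Regenerative counterexamples also have a long history, for instance in Doukhan, Massart and Rio (1994). The step that takes us below the exponent for sample means is to localise the covariances of bounded exponentials of block sums, over many windows at once. No variance bound for the full sum is used.

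Section 2 sets the notation. Section 3 defines the estimators and states the results, and Section 4 illustrates the critical exponents. Section 5 concludes. All proofs are in the appendix.

## 2 Framework

Let $\{Y_t,\ t\in\mathbb Z\}$ be a strictly stationary sequence of returns, and let $Z_t=(Y_{t-\tau_1},\dots,Y_{t-\tau_n})'$ with $0<\tau_1<\dots<\tau_n$. We observe $(Y_t,Z_t)$ for $t=1,\dots,T$. The positive results use only the stationarity of the pair, so $Z_t$ may also contain other variables.

Let $\mathcal F_{\le t}$ and $\mathcal F_{\ge t}$ be generated by the pairs with dates at most $t$ and at least $t$, respectively. The strong mixing coefficients are

$$\alpha_k=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\mathcal F_{\le0},\ A'\in\mathcal F_{\ge k}\}.$$

Only losses need moments, so we put $R_t=1+\max(-Y_t,0)$. We write $|\cdot|$ for the maximum norm on $\mathbb R^n$, and $|B|$ for the volume of a set $B$. Cubes have sides parallel to the axes.

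Fix a loss probability $p\in(0,1)$. Let $F(\cdot|z)$ be the conditional c.d.f. of $Y_t$ given $Z_t=z$, and let $Q(z)$ be its smallest $p$-quantile, so that the conditional VaR is $-Q(z)$. With

$$g_q(y)=-q+p^{-1}\max(q-y,0),$$

the conditional ES is

$$m(z)=\min_q\int g_q(y)\,dF(y|z). \tag{2}$$

For any law with an integrable negative part, the minimisers in (2) are its $p$-quantiles (Rockafellar and Uryasev (2002)). If there is no atom at $Q(z)$, then $m(z)=E[-Y_t\mid Y_t<Q(z),Z_t=z]$. Finally let

$$\sigma^2(z)=\operatorname{Var}[g_{Q(z)}(Y_t)\mid Z_t=z].$$

## 3 Kernel estimators of conditional VaR and ES

### 3.1 Definition

For a point $\zeta$, a kernel $K$ and a bandwidth $h=h_T$, put

$$K_t=K\Big(\frac{\zeta-Z_t}{h}\Big),\qquad w_t=\frac{K_t}{\sum_{u=1}^TK_u},\qquad \hat F(y)=\sum_{t=1}^Tw_t1\{Y_t\le y\}.$$

Let $\hat Q$ be the smallest $p$-quantile of $\hat F$. The ES estimator and its squared standard error are

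$$\hat m(\zeta)=\sum_tw_t\,g_{\hat Q}(Y_t),\qquad \hat V^2(\zeta)=\Big(\sum_tw_t^2\Big)\sum_tw_t\{g_{\hat Q}(Y_t)-\hat m(\zeta)\}^2 .$$

They may be defined arbitrarily if all the $K_t$ vanish. The population counterpart of $\hat F$ is

$$F_h(y)=E[K_01\{Y_0\le y\}]/E[K_0].$$

We denote its smallest $p$-quantile by $Q_h$ and its ES by $m_h(\zeta)$. The bias $m_h(\zeta)-m(\zeta)$ does not depend on the serial dependence.

Scaillet's estimator also smooths in the direction of $Y_t$. Let $\Lambda$ be the c.d.f. of a symmetric density with finite variance, and let $b>0$ be a second bandwidth. The estimator is

$$\tilde m(\zeta)=-\frac1p\sum_tw_tY_t\,\Lambda\Big(\frac{\tilde Q-Y_t}{b}\Big),\qquad\text{where}\quad \sum_tw_t\,\Lambda\Big(\frac{\tilde Q-Y_t}{b}\Big)=p .$$

### 3.2 Asymptotic distribution

Fix $s\in(0,\infty]$ and an open set $U\subset\mathbb R^n$. Write $N=Th^n$ and $\kappa=\int K^2$.

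**Assumption 1 (kernel and bandwidth)**

*(a) $K$ is a probability density on $\mathbb R^n$ with $K(u)\le C(1+|u|)^{-2n-2}$.*

*(b) $h\to0$, $Th^n\to\infty$ and $Th^{n+s}=O(1)$. The last requirement is void if $s=\infty$.*

**Assumption 2 (process)**

*(a) $\alpha_k=O(k^{-a})$ for some $a>0$, and $E[R_0^\theta]<\infty$ for some $\theta>2$.*

*(b) On $U$, the vector $Z_0$ has a continuous positive density $f$, the law $F(\cdot|z)$ is weakly continuous in $z$, and $E[R_0^\theta\mid Z_0=z]$ is locally bounded.*

*(c) There is $\delta\in(0,n]$ with the following property. For a compact $\mathcal C\subset U$, let*

$$\Delta_k(r)=\sup E[R_0R_k1_B(Z_0)1_{B'}(Z_k)],$$

*the supremum being over cubes $B,B'\subset\mathcal C$ of side $r$. As $r\to0$, we have $\Delta_k(r)=o(r^n)$ for each $k\ge1$, and $\sup_{k\ge k_0}\Delta_k(r)=O(r^{n+\delta})$ for some $k_0$.*

Condition (c) covers the usual hypotheses. Suppose that the densities of $(Z_0,Z_k)$ are locally bounded, uniformly in $k\ge k_0$. If $E[R_0R_k\mid Z_0,Z_k]$ is bounded in the same way, then $\delta=n$. If we only know that $E[R_0^\gamma\mid Z_0]$ is locally bounded for some $\gamma\ge\theta$, Hölder's inequality gives $\delta=n(1-2/\gamma)$.

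For small $k$ the vectors $Z_0$ and $Z_k$ may overlap and have no joint density. They still involve at least $n+1$ distinct returns. Bounded finite dimensional densities and Hölder's inequality therefore give $\Delta_k(r)=o(r^n)$.

**Proposition 1** *Let Assumption 2 hold with $a>a_0$, and let $d\ge1$. There is a set $\mathcal E_d\subset U^d$, depending only on the process and on $s$, with the following properties.*

*(i) If $a>a_1$, then $\mathcal E_d$ is empty.*

*(ii) If $a_0<a\le a_1$, then $\mathcal E_d$ has Hausdorff dimension at most $dn-\delta(a-a_0)$. In particular it has Lebesgue measure zero.*

*(iii) Let $\zeta_1,\dots,\zeta_d$ be distinct points of $U$ with $(\zeta_1,\dots,\zeta_d)\notin\mathcal E_d$. Take any kernel and bandwidth satisfying Assumption 1, and any $p$ such that each $F(\cdot|\zeta_i)$ has a unique $p$-quantile. Then*

$$\sqrt N\,\big(\hat m(\zeta_i)-m_h(\zeta_i)\big)_{i\le d}\ \Longrightarrow\ \mathcal N\Big(0,\ \operatorname{diag}\Big(\frac{\kappa\,\sigma^2(\zeta_i)}{f(\zeta_i)}\Big)\Big). \tag{3}$$

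*Moreover $m_h(\zeta_i)\to m(\zeta_i)$, and $N\hat V^2(\zeta_i)\to\kappa\sigma^2(\zeta_i)/f(\zeta_i)$ in probability.*

Proof: see Appendix.

No conditional density of $Y_t$ is required, and there may be an atom at the quantile. The next result shows that the two exponents and the dimension bound cannot be lowered, even when there is no bias.

**Proposition 2** *Fix $n\ge1$, $p\in(0,1)$, $\theta>2$, $\delta\in(0,n]$, $s\in(0,\infty]$ and $0<a<a_1$. Take $Z_t=(Y_{t-1},\dots,Y_{t-n})'$ and the uniform kernel on $[-1/2,1/2]^n$. There are a stationary process $(Y_t)$, an open cube $U$, a set $\mathcal E\subset U$ and a bandwidth sequence satisfying Assumption 1(b) such that:*

*(i) Assumption 2 holds with $k_0=1$. On $U$, neither $f(z)$ nor $F(\cdot|z)$ depends on $z$, and $F(\cdot|z)$ has a constant positive density near its $p$-quantile.*

*(ii) $\mathcal E=U$ if $a<a_0$, and $\mathcal E$ has Hausdorff dimension $n-\delta(a-a_0)$ if $a_0\le a<a_1$.*

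*(iii) For each $\zeta\in\mathcal E$, no deterministic centring and scaling of $\hat m(\zeta)$ converges to a nondegenerate normal law.*

Proof: see Appendix.

In this example (3) fails at all tuples of distinct points in $\mathcal E\times U^{d-1}$. Hence the bound in Proposition 1(ii) is attained for every $d$ when $a_0<a<a_1$.

**Corollary 1** *In the setting of Proposition 1(iii), let $K$ be symmetric, $Th^{n+4}\to0$ and $b=O(h)$. Put $Q_i=Q(\zeta_i)$. Suppose that $Y_0$ has a conditional density that is continuous and positive near $(Q_i,\zeta_i)$. Suppose also that $f(z)$, $f(z)F(Q_i|z)$ and $f(z)E[g_{Q_i}(Y_0)\mid Z_0=z]$ are twice continuously differentiable near $\zeta_i$. Then (3) holds with $m(\zeta_i)$ in place of $m_h(\zeta_i)$, both for $\hat m$ and for $\tilde m$.*

Proof: see Appendix.

This recovers Scaillet's theorem for the kernels of Assumption 1, which include the Gaussian kernel, and a common bandwidth. We read his local conditions as holding near the $\zeta_i$ and at all positive lags, with a conditional law that is continuous in $z$. His mixing condition then gives $a=2\theta/(\theta-2)$, and his local conditions give $\delta=n(1-2/\gamma)$ for some $\gamma>\theta$. Thus $a>\theta/(\theta-2)+n/\delta\ge a_1$.

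In forecasting, the conditioning value is drawn by the process itself. The relevant exponent is then $a_0$.

**Corollary 2** *Let Assumptions 1 and 2 hold with $a>a_0$ and $P(Z_0\in U)=1$. Suppose that, for almost every $z\in U$, the conditional $p$-quantile is unique and $\sigma(z)>0$. Suppose also that the process is absolutely regular, at any rate. If $k_T\to\infty$ and $\zeta=Z_{T+k_T}$, then $\{\hat m(\zeta)-m_h(\zeta)\}/\hat V(\zeta)$ converges in distribution to a standard normal variable.*

Proof: see Appendix.

## 4 Illustration

Table 1 evaluates (1) for losses with four moments and bandwidths $h=O(T^{-1/(n+4)})$. For $\theta=4$, Scaillet's condition requires $a\ge4$ and that of Masry and Fan requires $a>3$. The exponent for sample means is 2.

**Table 1: Critical exponents $(a_0,a_1)$ for $\theta=4$ and $s=4$**

| | $n=1$ | $n=2$ | $n=3$ | $n=5$ |
|---|---|---|---|---|
| $\delta=n$ | $(2,\ 3)$ | $(4/3,\ 2)$ | $(8/9,\ 4/3)$ | $(8/15,\ 4/5)$ |
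| $\delta=n/2$ | $(2,\ 4)$ | $(2,\ 4)$ | $(16/9,\ 11/3)$ | $(16/15,\ 13/5)$ |

Take $\delta=n$. With one lag, the worst case dimension falls linearly from 1 to 0 as $a$ goes from 2 to 3. With two lags it falls from 2 to $2/3$ as $a$ goes from $4/3$ to 2, and the exceptional set then disappears at once. With five lags, normality holds everywhere even for some mixing rates that are not summable.

The examples behind Proposition 2 give an informal reason for the jump. They contain rare episodes of large losses, of length about $h^{-\delta}$, during which the lagged returns keep revisiting a small family of windows. A single episode can spoil the estimator in all of these windows. The mixing rate allows about $Th^{\delta(a+1)}$ episodes in the sample. As $a$ crosses $(n+s)/\delta-1$, the last episode disappears, and so do all the exceptional windows it produced.

## 5 Concluding remarks

Within Assumptions 1 and 2, we have found the polynomial mixing rates that give asymptotic normality of the kernel ES estimator everywhere and almost everywhere. Between these rates we have found the largest dimension of the exceptional set. The conditioning points are unknown to the mixing condition, which limits how many of them can suffer from long episodes of dependence.

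We do not decide whether normality holds almost everywhere at $a=a_0$, nor whether the bound of Proposition 1(ii) is attained at $a=a_1$. Signed kernels, bandwidths of different orders across lags or points, and local linear weights are not treated.

## APPENDIX

The letters $C$ and $c$ denote positive constants that may change from line to line. Covariances of complex variables are bilinear. We use the inequality of Davydov (1968): if $\xi$ is $\mathcal F_{\le0}$-measurable, $\xi'$ is $\mathcal F_{\ge k}$-measurable and $2<q\le\infty$, then

$$|\operatorname{Cov}(\xi,\xi')|\le C\alpha_k^{1-2/q}\|\xi\|_q\|\xi'\|_q. \tag{4}$$

We write $a_*=\theta/(\theta-2)$.

### Proof of Proposition 1

Let $K_{it}$ be the kernel weight at $\zeta_i$, and put

$$\bar K_t=\sum_{i\le d}K_{it},\qquad \bar X_t=N^{-1/2}R_t\bar K_t .$$

Outside any fixed neighbourhood of the $\zeta_i$ we have $\bar K_t\le Ch^{2n+2}$. Assumption 2(a)-(b) therefore gives

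$$E[R_0^\theta\bar K_0]=O(h^n). \tag{5}$$

Steps 1 to 4 construct $\mathcal E_d$ and prove the following property outside it. For all real $X_t=u_T(Y_t,Z_t)$ with $|X_t|\le C\bar X_t$,

$$E\exp\Big(\mathrm i\sum_{t=1}^TX_t\Big)-\big(Ee^{\mathrm iX_0}\big)^T\to0. \tag{6}$$

Step 5 deduces (iii) from (6).

**Step 1. A dyadic comparison with independent sampling.** The letter $L$ runs over $1,2,4,\dots$. Let $\Theta_L$ be the supremum of $|\operatorname{Cov}(\xi,\xi')|$ over real $\mathcal F_{\le0}$-measurable $\xi$ and real $\mathcal F_{\ge L}$-measurable $\xi'$ such that

$$|\xi|\le\min\Big(1,\sum_{-L<t\le0}\bar X_t\Big),\qquad |\xi'|\le\min\Big(1,\sum_{L\le t\le3L}\bar X_t\Big).$$

We claim that

$$\Big|E\exp\Big(\mathrm i\sum_{t=1}^TX_t\Big)-\big(Ee^{\mathrm iX_0}\big)^T\Big|\le C\sum_L\frac TL\,\Theta_L. \tag{7}$$

Split $\{1,\dots,T\}$ into two intervals whose lengths differ by at most one, and repeat until only single dates remain. Characteristic functions have modulus at most one. By induction, the left side of (7) is thus at most the sum, over all splits into adjacent intervals $I<I'$, of

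$$\Big|\operatorname{Cov}\Big(\exp\big(\mathrm i\textstyle\sum_{I}X_t\big),\ \exp\big(\mathrm i\sum_{I'}X_t\big)\Big)\Big|. \tag{8}$$

Consider one split, shifted so that $I$ ends at 0 and $I'$ starts at 1. For $k\ge0$ put

$$P_k=\exp\Big(\mathrm i\sum_{t\in I,\,t\le-k}X_t\Big),\qquad P'_k=\exp\Big(\mathrm i\sum_{t\in I',\,t>k}X_t\Big),\qquad c_k=\operatorname{Cov}(P_0-P_k,\,P'_0-P'_k).$$

Once $k$ reaches the lengths of both intervals, $c_k$ is the covariance in (8). Also

$$c_{2L}-c_L=\operatorname{Cov}(P_L-P_{2L},\,P'_0-P'_{2L})+\operatorname{Cov}(P_0-P_L,\,P'_L-P'_{2L}).$$

In the first covariance, $P_L-P_{2L}$ is $\mathcal F_{\le-L}$-measurable and bounded by $\min(2,\sum_{-2L<t\le-L}|X_t|)$. The variable $P'_0-P'_{2L}$ is $\mathcal F_{\ge1}$-measurable and bounded by $\min(2,\sum_{1\le t\le2L}|X_t|)$. After shifting by $L$ and separating real and imaginary parts, this covariance is at most $C\Theta_L$ in modulus. The second covariance obeys the same bound without a shift, and $|c_1|\le C\Theta_1$.

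So (8) is at most $C\sum\Theta_L$, where the sum is over those $L$ smaller than the length of $I\cup I'$. An interval at depth $j$ of the splitting has length at most $\lceil T/2^j\rceil$. Hence at most $2T/L$ of the intervals are longer than $L$. This proves (7).

**Step 2. Short lags.** Cover a small neighbourhood of the $\zeta_i$ by disjoint cubes of side $h$. The suprema over these cubes of $z\mapsto\sum_iK((\zeta_i-z)/h)$ have a bounded sum. It follows that

$$E[R_0R_k\bar K_0\bar K_k]\le C\Delta_k(h)+Ch^{2n+2}.$$

Using $|\operatorname{Cov}(\xi,\xi')|\le E|\xi\xi'|+E|\xi|E|\xi'|$ and (5), we get

$$\frac TL\,\Theta_L\le CLh^{-n}\Big(\max_{L\le k<4L}\Delta_k(h)+h^{2n}\Big).$$

This tends to zero for each fixed $L$, and is at most $CLh^\delta$ for $L\ge k_0$.

Fix $\varepsilon\in(0,\delta)$. Let $r$ be the power of 2 with $r/2<h\le r$, and put $\bar L=r^{-\delta+\varepsilon}$. Then

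$$\sum_{L\le\bar L}\frac TL\,\Theta_L\le o(1)+Cr^\varepsilon\to0. \tag{9}$$

**Step 3. Long lags when $\delta(a+1)>n+s$.** By (4) we have $\Theta_L\le C\alpha_L$. For small $\varepsilon$,

$$\sum_{L>\bar L}\frac TL\,\Theta_L\le CT\bar L^{-1-a}=O\big(r^{(\delta-\varepsilon)(a+1)-n-s}\big)\to0 .$$

Thus (6) holds at every tuple, and in this case we take $\mathcal E_d$ empty.

**Step 4. Long lags in general.** Put $\eta=1$ if $a_0=a_*$, and $\eta=1/2$ otherwise. We read $s(1-\eta)$ as zero when $\eta=1$. For a grid tuple $x=(x_1,\dots,x_d)\in(r\mathbb Z^n)^d$, define

$$H_x(z)=\sum_{i\le d}\big(1+|z-x_i|/r\big)^{-2n-2},$$

$$W_x=\frac1L\sum_{-L<t\le0}R_tH_x(Z_t),\qquad W'_x=\frac1L\sum_{L\le t\le3L}R_tH_x(Z_t).$$

Let $\Gamma_L(x)$ be the supremum of $|\operatorname{Cov}(\xi,\xi')|$ over real $\mathcal F_{\le0}$-measurable $\xi$ and real $\mathcal F_{\ge L}$-measurable $\xi'$ with $|\xi|\le W_x^\eta$ and $|\xi'|\le (W'_x)^\eta$. Put

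$$\Psi(x)=\sum_{L>\bar L}L^{2\eta-1}\Gamma_L(x).$$

This quantity does not involve $T$, $K$ or $p$.

Suppose that $|x_i-\zeta_i|\le r$ for all $i$. Then $\bar K_t\le CH_x(Z_t)$. Since $\min(1,y)\le y^\eta$, we obtain $\Theta_L\le C(L/\sqrt N)^{2\eta}\Gamma_L(x)$. Moreover $TN^{-\eta}=h^{-n}N^{1-\eta}$, so Assumption 1(b) gives

$$\sum_{L>\bar L}\frac TL\,\Theta_L\le Cr^{-n-s(1-\eta)}\Psi(x). \tag{10}$$

Call $x$ *bad* if $\Psi(x)>r^{n+s(1-\eta)+\varepsilon}$. We now count the bad tuples.

Fix a compact subset of $U$. Let $\mathcal X$ be a family of $J$ grid tuples, with all their points in this subset and with the same differences $x_i-x_1$. We claim that

$$\sum_{x\in\mathcal X}\Gamma_L(x)\le C\alpha_L^{1-2\eta/\theta}\,(Jr^n)^{2\eta/\theta}. \tag{11}$$

For each $i$, the points $x_i$, $x\in\mathcal X$, are distinct points of the grid. Hence $H=\sum_{x\in\mathcal X}H_x$ is bounded by a constant. As in (5), $E[R_0^\theta H_x(Z_0)]\le Cr^n$. By Minkowski's inequality,

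$$E\Big(\sum_xW_x\Big)^\theta\le E[R_0^\theta H(Z_0)^\theta]\le CJr^n,$$

and the same bound holds for the $W'_x$.

Choose admissible $\xi_x,\xi'_x$ for each $x$, changing signs so that their covariances are nonnegative. Let $e_x$ be independent random signs, independent of the process. Then

$$\sum_x\operatorname{Cov}(\xi_x,\xi'_x)=E_e\operatorname{Cov}\Big(\sum_xe_x\xi_x,\ \sum_xe_x\xi'_x\Big), \tag{12}$$

where the covariance on the right is taken for fixed signs. Put $q=\theta/\eta>2$. Since $2\eta\ge1$, we have $\sum_x\xi_x^2\le(\sum_xW_x)^{2\eta}$. Khintchine's inequality gives

$$E_eE\Big|\sum_xe_x\xi_x\Big|^q\le CE\Big(\sum_xW_x\Big)^\theta\le CJr^n,$$

and likewise for the $\xi'_x$. Apply (4) inside (12), then Hölder's inequality in the signs, and take suprema. This proves (11).

The exponent $2\eta-1-a(1-2\eta/\theta)$ is negative. For $\eta=1/2$ this is because $a>0$, and for $\eta=1$ it is because $a>a_*$. If all tuples of $\mathcal X$ are bad, summing (11) over $L>\bar L$ gives

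$$Jr^{n+s(1-\eta)+\varepsilon}\le C\bar L^{\,2\eta-1-a(1-2\eta/\theta)}(Jr^n)^{2\eta/\theta}.$$

Solving for $J$ yields

$$Jr^n\le
\begin{cases}
C\bar L^{\,a_*-a}\,r^{-\varepsilon a_*}, & \eta=1,\\[2pt]
C\bar L^{-a}\,r^{-(s/2+\varepsilon)\theta/(\theta-1)}, & \eta=1/2 .
\end{cases}$$

In both cases

$$J\le Cr^{-n+\delta(a-a_0)-C'\varepsilon}, \tag{13}$$

with $C'$ depending only on $a$ and $\theta$. There are $O(r^{-(d-1)n})$ possible values of the differences. The compact set therefore carries $O(r^{-dn+\delta(a-a_0)-C'\varepsilon})$ bad tuples.

Let $\mathcal E(\varepsilon)$ consist of the tuples of $U^d$ that lie within distance $r$ of a bad grid tuple for infinitely many $r\in\{2^{-1},2^{-2},\dots\}$. Let $\mathcal E_d=\bigcap_\varepsilon\mathcal E(\varepsilon)$. Outside $\mathcal E_d$, for some $\varepsilon$, the right side of (10) is $O(r^\varepsilon)$. With (7) and (9), this proves (6).

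Suppose $a\le a_1$, so that $\delta(a-a_0)\le n$. On each compact set, cover $\mathcal E(\varepsilon)$ by the cubes of radius $r$ around the bad tuples, for all $r$ below a given level. The count above shows that its dimension is at most $dn-\delta(a-a_0)+C'\varepsilon$. Letting $\varepsilon\to0$ proves (ii).

If $a>a_1$, then either Step 3 applies or $a>a_*+n/\delta$. In the latter case $\delta(a-a_0)>n$. For small $\varepsilon$ and $r$, (13) then forces $J=0$, so $\mathcal E_d$ is empty. This proves (i).

**Step 5. From sums to ES.** We first work at one point $\zeta=\zeta_i$ and drop the index. Let $\phi$ be continuous with $|\phi(Y_0)|\le CR_0^2$. By Assumption 2(b), $E[\phi(Y_0)\mid Z_0=z]$ is continuous on $U$. Hence, for $j=1,2$,

$$h^{-n}E[K_0^j\phi(Y_0)]\to f(\zeta)\,E[\phi(Y_0)\mid Z_0=\zeta]\int K^j. \tag{14}$$

In particular $F_h$ converges weakly to $F(\cdot|\zeta)$. Uniqueness of the quantile gives $Q_h\to Q(\zeta)$. Since $g_q(y)$ is Lipschitz in $q$ uniformly in $y$, we also get $m_h(\zeta)\to m(\zeta)$.

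Property (6) applies to every real multiple of $X_t$. By Lévy's continuity theorem, limits in distribution and tightness pass from independent sums to our sums. Chebyshev's inequality for independent sums and (5) thus give

$$N^{-1}\sum_tK_t^j\to f(\zeta)\int K^j\quad\text{in probability},\qquad j=1,2, \tag{15}$$

$$\int\phi_T\,d(\hat F-F_h)=O_P(N^{-1/2})\quad\text{whenever }|\phi_T(Y_0)|\le CR_0. \tag{16}$$

For (16), use the centred summands $N^{-1/2}K_t\{\phi_T(Y_t)-\int\phi_T\,dF_h\}$. Applying (16) to indicators shows that $\hat Q\to Q(\zeta)$ in probability.

Choose $\lambda\in[0,1]$ so that $\psi(y)=1\{y<Q_h\}+\lambda1\{y=Q_h\}$ satisfies $\int\psi\,dF_h=p$. The number $\psi(y)/p-1$ is a subgradient at $Q_h$ of the convex function $q\mapsto g_q(y)$. Therefore

$$0\le\int g_{Q_h}\,d\hat F-\hat m(\zeta)\le p^{-1}|\hat Q-Q_h|\,\Big|\int\psi\,d(\hat F-F_h)\Big|=o_P(N^{-1/2}).$$

With (15) and (16), this gives

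$$\sqrt N\{\hat m(\zeta)-m_h(\zeta)\}=\frac1{f(\zeta)\sqrt N}\sum_tK_t\{g_{Q_h}(Y_t)-m_h(\zeta)\}+o_P(1). \tag{17}$$

Let $X_t$ be the linear combination, with coefficients $\lambda_1,\dots,\lambda_d$, of the summands in (17) at the $d$ points. Then $EX_0=0$ and $|X_t|\le C\bar X_t$. By (5), $TE|X_0|^\theta=O(N^{1-\theta/2})\to0$. For $i\ne i'$ we have $K_{it}K_{i't}\le Ch^{2n+2}$, so (14) gives

$$TEX_0^2\to\sum_i\lambda_i^2\kappa\,\sigma^2(\zeta_i)/f(\zeta_i).$$

Lyapunov's theorem, (6) and the Cramér-Wold device prove (3).

Finally, $\sum_tw_tR_t^\theta=O_P(1)$ by (5) and (15). Truncation and (16) then show that $\int\phi\,d\hat F\to\int\phi\,dF(\cdot|\zeta)$ in probability for every $\phi$ as in (14). Take $\phi=\{g_{Q(\zeta)}-m(\zeta)\}^2$, and use the consistency of $\hat Q$ and $\hat m(\zeta)$. Since $N\sum_tw_t^2\to\kappa/f(\zeta)$ by (15), the limit of $N\hat V^2(\zeta)$ follows. ∎

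### Proof of Corollary 1

Drop the index $i$. Taylor expansion and the symmetry of $K$ give $\int g_Q\,dF_h=m(\zeta)+O(h^2)$ and $F_h(Q)=p+O(h^2)$. By convexity,

$$0\le\int g_Q\,dF_h-m_h(\zeta)\le p^{-1}|Q_h-Q|\,|F_h(Q)-p|=o(h^2).$$

Hence $m_h(\zeta)-m(\zeta)=O(h^2)=o(N^{-1/2})$, which proves the claim for $\hat m$.

For $\tilde m$, choose $\rho_T\to0$ with $\rho_T/(h+N^{-1/2})\to\infty$ and $\sqrt Nh\rho_T\to0$. This is possible because $\sqrt Nh^2\to0$. Apart from a component of mass $O(h^2)$, the law $F_h$ has a density between two positive constants on a fixed interval around $Q$. So

$$\int\Lambda((y-v)/b)\,dF_h(v)=F_h(y)+O(h)$$

uniformly for $y$ near $Q$. At $y=Q+\rho_T$ this integral exceeds $p+c\rho_T$, and at $y=Q-\rho_T$ it is below $p-c\rho_T$. By (16) and monotonicity, $P(|\tilde Q-Q|\le\rho_T)\to1$.

Put $\lambda_t=\Lambda((\tilde Q-Y_t)/b)\in[0,1]$. For every $q$,

$$\tilde m(\zeta)=-q+p^{-1}\sum_tw_t\lambda_t(q-Y_t).$$

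Taking $q=\hat Q$ gives $\tilde m(\zeta)\le\hat m(\zeta)$. Taking $q=\tilde Q$ and using $\hat m(\zeta)\le\int g_{\tilde Q}\,d\hat F$ gives

$$\hat m(\zeta)-\tilde m(\zeta)\le\frac bp\sum_tw_t\,\chi\Big(\frac{|\tilde Q-Y_t|}b\Big),\qquad \chi(x)=\int_{|u|\ge x}|u|\,d\Lambda(u).$$

On $[0,\infty)$ the function $\chi$ is bounded, nonincreasing, integrable and $O(1/x)$. When $|\tilde Q-Q|\le\rho_T$, each value of $\chi$ in the sum is at most $\chi(\max(|Y_t-Q|-\rho_T,0)/b)$. The integral of this deterministic function under $F_h$ is $O(\rho_T)$. Markov's inequality and (15) give $\hat m(\zeta)-\tilde m(\zeta)=O_P(h\rho_T)=o_P(N^{-1/2})$. ∎

### Proof of Corollary 2

The set $\mathcal E_1$ has Lebesgue measure zero, so $P(Z_0\in\mathcal E_1)=0$. If $\zeta$ is a copy of $Z_0$ independent of the sample, the claim follows from Proposition 1 and dominated convergence. By absolute regularity, the joint law of the sample and $Z_{T+k_T}$ differs from this product law by $o(1)$ in total variation. ∎

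### Proof of Proposition 2

**Step 1. Construction.** Put $D=n-\delta(a-a_0)$. The condition $a<a_1$ implies

$$0\le\delta-\delta a_0/a_*<\min(D,n). \tag{18}$$

Indeed, if $a_0=a_*$, the middle term is zero and $D>0$. Otherwise $\delta a_0(1+1/a_*)=s$, and $D$ exceeds the middle term by $n+s-\delta(a+1)>0$. In both cases the middle term is smaller than $\delta\le n$.

For large integers $j$, called levels, define

$$r_j=2^{-j!},\qquad \omega_j=\delta a_0(1-1/j),\qquad A_j=r_j^{-\omega_j/\theta},\qquad \pi_j=2^{-j}r_j^{\omega_j}.$$

Then $\pi_jA_j^\theta=2^{-j}$ and $\pi_jA_j^2=2^{-j}r_j^{\omega_j/a_*}$. Let $v_j$ be the smallest integer such that $M_j=2^{nv_j}\ge r_j^{\omega_j/a_*-\delta}$, and put $L_j=\lceil M_j/(\pi_jA_j^2)\rceil$. We have

$$\frac{\pi_jA_j^2}{M_j}\le2^{-j}r_j^\delta,\qquad M_j\le Cr_j^{-\delta},\qquad L_j\le C2^jr_j^{-\delta},\qquad 1\le\frac{\pi_jA_j^2L_j}{M_j}\le2. \tag{19}$$

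Finally put $D_j=n-\delta a+\omega_j-1/j$, which tends to $D$, and $u_j=\lfloor j!\min(D_j,n)/n\rfloor$. By (18), $0\le v_j\le u_j\le j!$ for all large $j$. Only such levels are used.

Let $U=\prod_{i=1}^n(i,i+1)$. Divide it into cells of side $r_j$, indexed by $\{0,\dots,2^{j!}-1\}^n$. Mark the cells whose indices are all multiples of $2^{j!-u_j}$. Two marked cells belong to the same *group* if their indices are congruent modulo $2^{j!-v_j}$. Each group thus consists of $M_j$ cells with spacing $2^{-v_j}$. The marked cells have total volume at most $r_j^{n-D_j}$.

The *regions* of level $j$ are the groups and the unmarked remainder of $U$, if there is one. Put $L(j,G)=L_j$ for a group $G$, and $L(j,G)=1$ for the remainder.

An *item* with label $(j,G)$ is a string $(x_n,\dots,x_1,y)$ of $n+1$ returns. Here $(x_1,\dots,x_n)$ is uniform on $G$, and

$$y=V-A_j1\{V<p/2\},$$

where $V$ is an independent uniform variable on $(0,1)$.

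A *word* is drawn as follows. With probability $1/2$ it is a single uniform return in $(0,1)$. Otherwise it has a label $(j,G)$ and consists of $L(j,G)$ independent items with that label. The label $(j,G)$ has probability $c_0\pi_j|G|/L(j,G)$, where $c_0$ makes these probabilities add up to $1/2$. The length $\ell$ of a word satisfies

$$E\ell^{1+a}\le C+C\sum_j\pi_jr_j^{n-D_j}L_j^a\le C+C\sum_j2^{j(a-1)}r_j^{1/j}<\infty. \tag{20}$$

Let $(Y_t)$ be the stationary concatenation of independent words. The word covering the origin is length biased, and the origin is uniform within it.

**Step 2. Local conditions.** Almost surely, $Z_t\in U$ exactly when $t$ is the last date of an item. In that case $Z_t=(x_1,\dots,x_n)'$ and $Y_t=y$. The expectation of a function of $(Y_0,Z_0)$ is its expected sum over one word, divided by $E\ell$. Since the regions of each level partition $U$, the density $f$ is constant on $U$.

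For the same reason, $F(\cdot|z)$ is the mixture of the laws of $y$ with weights proportional to $\pi_j$, for every $z\in U$. It satisfies $F(y|z)=y$ on $[p/2,1]$, so $Q(z)=p$. Negative returns occur only at the ends of items. As $\sum\pi_jA_j^\theta<\infty$, both moment conditions hold.

Now take cubes $B,B'\subset U$ of side $r$, and $k\ge1$. We bound $E[R_0R_k1_B(Z_0)1_{B'}(Z_k)]$ in two parts.

Suppose first that dates 0 and $k$ lie in different words. Condition on the process up to the end of the word covering 0. A later word starts at any given date with probability at most one. So the conditional expectation of $R_k1_{B'}(Z_k)$ is at most its expected sum over one word, which is $O(r^n)$. This part is therefore $O(r^{2n})$.

If the two dates lie in the same word, the label is a group. This part is at most

$$Cr^n\sum_j\pi_jA_j^2\max_G\frac{|B'\cap G|}{|G|},$$

the maximum being over the groups of level $j$. We claim that

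$$|B'\cap G|/|G|\le CM_j^{-1}(r/r_j)^\delta .$$

For $r\le r_j$ this follows from $|G|=M_jr_j^n$ and $\delta\le n$. For $r_j<r\le1$, the cube $B'$ meets at most $C(1+M_jr^n)$ cells of $G$, and this number is at most $C(r/r_j)^\delta$ by (19). Using (19) again, the second part is at most $Cr^{n+\delta}\sum_j2^{-j}$. Thus Assumption 2(c) holds with $k_0=1$.

**Step 3. Mixing.** We use the classical coupling of renewal processes (see Lindvall (1992)). Take two independent copies of the process. Let $t_0$ be the first word start after date 0 in the first copy. Let $t_1\ge t_0$ be the next word start in the second copy, let $t_2\ge t_1$ be the next one in the first copy, and so on. By (20) and stationarity, $t_0$ and $t_1-t_0$ have finite moments of order $a$.

The probability that a word starts exactly $x$ dates after a given word start is at least $2^{-x}$. By the renewal theorem it tends to $1/E\ell$, so it is bounded below by some $c>0$. For $i\ge2$, given the words examined so far, it follows that $t_i=t_{i-1}$ with probability at least $c$. Also, for $x\ge1$, the conditional probability that $t_i-t_{i-1}=x$ is at most $P(\ell>x)$.

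Once such an increment vanishes, so do all later ones. By (20),

$$E(t_i-t_{i-1})^a\le C(1-c)^{i}.$$

Hence $t_\infty=\lim t_i$, the first common word start, has a finite moment of order $a$.

Replacing the first copy by the second from $t_\infty$ onwards does not change its law. The second copy is independent of the past of the first. Therefore $\alpha_{k+n}\le P(t_\infty>k)=O(k^{-a})$, which completes (i).

**Step 4. The set $\mathcal E$.** Let $\mathcal E$ consist of the points of $U$ that lie in a closed marked cell of level $j$ for infinitely many $j$. If $a<a_0$, then $D>n$. All cells of every large level are then marked, and $\mathcal E=U$.

Let $a_0\le a<a_1$, so that $0<D\le n$. Level $j$ has at most $r_j^{-D}$ marked cells, so the dimension of $\mathcal E$ is at most $D$.

For the lower bound we use the mass transference principle of Beresnevich and Velani (2006, Theorem 2). Consider a sequence of balls in $\mathbb R^n$ with radii $\rho_i\to0$, and let $0<D'<n$. Suppose that almost every point of $\mathbb R^n$ lies in infinitely many of the concentric balls with radii $\rho_i^{D'/n}$. Then the points lying in infinitely many of the original balls form a set of infinite $D'$-dimensional Hausdorff measure.

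Apply this with $D'<D$ to the open balls inscribed in the marked cells, together with their translates by integer vectors of norm at most $j$ at level $j$. Their centres have spacing $2^{-u_j}=r_j^{D/n+o(1)}$. For large $j$ the enlarged balls of level $j$ therefore cover any given bounded set, and the hypothesis holds. The resulting set is contained in countably many translates of $\mathcal E$. So the dimension of $\mathcal E$ is at least $D'$, and (ii) follows.

**Step 5. Failure of normality.** Put

$$T_j=\lceil L_j/(\pi_jM_jr_j^n)\rceil,\qquad h_{T_j}=2r_j .$$

At the other sample sizes use any sequence satisfying Assumption 1(b). At $T=T_j$, (19) gives

$$N\asymp(\pi_jA_j)^{-2}=4^jr_j^{-\omega_j(1+1/a_*)}\to\infty. \tag{21}$$

If $s<\infty$, then $\omega_j(1+1/a_*)\le s(1-1/j)$, so $Nh^s\le C4^jr_j^{s/j}\to0$. The whole sequence thus satisfies Assumption 1(b).

Fix $\zeta\in\mathcal E$. Let $T=T_j$, with $j\to\infty$ through the levels at which $\zeta$ lies in a marked cell. The kernel window $B$ is the cube of side $2r_j$ centred at $\zeta$. It contains that cell, and it lies in $U$ for large $j$. Hence $F_h=F(\cdot|\zeta)$ and $m_h(\zeta)=m(\zeta)$.

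Let $|\phi(Y_0)|\le CR_0$. Denote by $S_l$ the sum of $K_t\phi(Y_t)$ over the $l$-th word starting after date 0. Let $S'_l=S_l$ if that word has a label of level at most $j$, and $S'_l=0$ otherwise. The pairs $(S_l,S'_l)$ are i.i.d. For a group $G$ of level $i$ we have $|B\cap G|/|G|\le h^n/(M_ir_i^n)$. With (19) this gives

$$TE(S'_1)^2\le CN\sum_{i\le j}\pi_iA_i^2\Big(1+\frac{L_ih^n}{M_ir_i^n}\Big)\le CN\sum_{i\le j}\Big(2^{-i}+\Big(\frac{r_j}{r_i}\Big)^n\Big)\le CN. \tag{22}$$

Moreover

$$TE|S_1-S'_1|\le CT\sum_{i>j}\pi_iA_i\to0,$$

because $T_j$ is bounded by a fixed power of $1/r_j$, while $r_{j+1}=r_j^{j+1}$.

Let $\nu_T\le T$ be the number of these words completed by date $T$, and let $\bar\nu_T=\lfloor T/E\ell\rfloor$. Then $\nu_T/\bar\nu_T\to1$ in probability. The incomplete words at the two ends of the sample contribute $O_P(1)$, since the sum of $R_t$ over the word covering a date has a fixed law. By (22) and Kolmogorov's maximal inequality,

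$$\sum_{t=1}^TK_t\phi(Y_t)=\nu_TES_1+\sum_{l\le\bar\nu_T}(S'_l-ES'_l)+o_P(\sqrt N), \tag{23}$$

where $ES_1=E\ell\cdot f(\zeta)h^n\int\phi\,dF(\cdot|\zeta)$.

Taking $\phi=1$ in (23) gives (15), and taking centred functions gives (16). The derivation of (17) used only these facts and the convergence of $F_h$, so (17) holds here. With $\phi=g_p-m(\zeta)$ we obtain

$$f(\zeta)\sqrt N\{\hat m(\zeta)-m(\zeta)\}=N^{-1/2}\sum_{l\le\bar\nu_T}(S'_l-ES'_l)+o_P(1). \tag{24}$$

By (22), the right side is tight and its summands form an infinitesimal array.

Let $G$ be the group containing the marked cell of $\zeta$. A word has label $(j,G)$ with probability $c_0\pi_jM_jr_j^n/L_j\ge c_0/T$. Given this label, the number of items falling in $B$ is binomial, with mean at least $L_j/M_j\ge(\pi_jA_j^2)^{-1}\to\infty$. Each such item contributes $p^{-1}A_j1\{V<p/2\}+O(1)$ to $S'_1$, and $A_j\to\infty$. With conditional probability tending to one, therefore,

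$$S'_1\ge\frac{A_jL_j}{4M_j}\ge\frac1{4\pi_jA_j}\ge c\sqrt N,$$

by (19) and (21). Since $ES'_1=o(1)$, there is $\varepsilon>0$ such that

$$\liminf\ \bar\nu_T\,P\big(|S'_1-ES'_1|>\varepsilon\sqrt N\big)>0. \tag{25}$$

Suppose that the row sums of an infinitesimal array of independent variables converge to a normal or degenerate law. Then, for every $\varepsilon>0$, the sum of the probabilities that the terms exceed $\varepsilon$ in modulus tends to zero (Gnedenko and Kolmogorov (1954), Chapter 5). By (25), every subsequential limit of (24) is thus nondegenerate and not normal. Such a limit exists by tightness. The convergence of types theorem now excludes a nondegenerate normal limit under any other centring and scaling. This proves (iii). ∎

## REFERENCES

- Beresnevich V. and S. Velani (2006): "A Mass Transference Principle and the Duffin-Schaeffer Conjecture for Hausdorff Measures", *Annals of Mathematics*, **164**, 971-992.
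- Bosq D., F. Merlevède and M. Peligrad (1999): "Asymptotic Normality for Density Kernel Estimators in Discrete and Continuous Time", *Journal of Multivariate Analysis*, **68**, 78-95.
- Cai Z. and X. Wang (2008): "Nonparametric Estimation of Conditional VaR and Expected Shortfall", *Journal of Econometrics*, **147**, 120-130.
- Davydov Yu. (1968): "Convergence of Distributions Generated by Stationary Stochastic Processes", *Theory of Probability and its Applications*, **13**, 691-696.
- Dehling H. and W. Philipp (1982): "Almost Sure Invariance Principles for Weakly Dependent Vector-Valued Random Variables", *Annals of Probability*, **10**, 689-701.
- Doukhan P., P. Massart and E. Rio (1994): "The Functional Central Limit Theorem for Strongly Mixing Processes", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **30**, 63-82.
- El Machkouri M. (2011): "Asymptotic Normality of the Parzen-Rosenblatt Density Estimator for Strongly Mixing Random Fields", *Statistical Inference for Stochastic Processes*, **14**, 73-84.
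- Gnedenko B. and A. Kolmogorov (1954): "Limit Distributions for Sums of Independent Random Variables", Addison-Wesley, Cambridge.
- Ibragimov I. (1975): "A Note on the Central Limit Theorem for Dependent Random Variables", *Theory of Probability and its Applications*, **20**, 135-141.
- Kato K. (2012): "Weighted Nadaraya-Watson Estimation of Conditional Expected Shortfall", *Journal of Financial Econometrics*, **10**, 265-291.
- Lindvall T. (1992): "Lectures on the Coupling Method", Wiley, New York.
- Linton O. and Z. Xiao (2013): "Estimation of and Inference about the Expected Shortfall for Time Series with Infinite Variance", *Econometric Theory*, **29**, 771-807.
- Masry E. and J. Fan (1997): "Local Polynomial Estimation of Regression Functions for Mixing Processes", *Scandinavian Journal of Statistics*, **24**, 165-179.
- Newman C. (1980): "Normal Fluctuations and the FKG Inequalities", *Communications in Mathematical Physics*, **74**, 119-128.
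- Olma T. (2021): "Nonparametric Estimation of Truncated Conditional Expectation Functions", arXiv:2109.06150.
- Rio E. (2017): "Asymptotic Theory of Weakly Dependent Random Processes", Springer, Berlin.
- Robinson P. (1983): "Nonparametric Estimators for Time Series", *Journal of Time Series Analysis*, **4**, 185-207.
- Rockafellar R. and S. Uryasev (2002): "Conditional Value-at-Risk for General Loss Distributions", *Journal of Banking and Finance*, **26**, 1443-1471.
- Scaillet O. (2005): "Nonparametric Estimation of Conditional Expected Shortfall", *Assurances et gestion des risques / Insurance and Risk Management*, **72**(4). Numbering follows the version of May 2004.
- Wu W.B. and J. Mielniczuk (2002): "Kernel Density Estimation for Linear Processes", *Annals of Statistics*, **30**, 1441-1459.
- Zwingmann T. and H. Holzmann (2016): "Asymptotics for the Expected Shortfall", arXiv:1611.07222.
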